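# Limits of Universal Truthfulness in Federated Learning Auctions with Two Private Costs per Device

Claude

*Autonomous unpublished manuscript*

***Abstract*—The FLORA auction selects devices and a number of global iterations for federated learning under accuracy, energy and data constraints. It targets truthfulness in expectation for one private price per device. We ask whether truthfulness can hold for every outcome of the random coins when each device also has a private cost per iteration. The single-slot problem still has a fully polynomial-time approximation scheme. We prove that, unless NP = RP, no universally truthful mechanism running in worst-case polynomial time approximates it within $2^{\mathrm{poly}(I)}$ in expectation, where $I$ is the number of devices. The bound extends to running times with exponentially small tails. It assumes that the energy allowance is enforced in the slot, and the hard instances use exponentially large numbers. Ratio $1+\epsilon$ becomes attainable if the second cost is public or if only the expected running time must be polynomial.**

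## I. Introduction

A federated learning server decides which devices train and for how many global iterations. These decisions are coupled, since an inaccurate device prolongs training for everyone and a small battery limits how long a device can take part. Yuan, Jiao, Zhu and Zhang [1] model this coupling and propose FLORA, a randomized auction. They set aside the Vickrey–Clarke–Groves (VCG) mechanism because exact optimization is NP-hard.

Two improvements of FLORA's incentive guarantee are natural. First, its bidders name one price, although their energy use grows with an iteration count that the server picks afterwards. A device should be able to name a price per iteration too. Second, one would like *universal* truthfulness, which holds even for a bidder who knows the server's coins. We show that the two improvements together are incompatible with approximation in worst-case polynomial time. The proof faces three obstacles.

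- **Challenge 1: Small bids.** A bid consists of two numbers, so no hard problem can be hidden in one bidder's valuation.
- **Challenge 2: Restricted preferences.** Roberts' characterization of truthful mechanisms [2] does not apply. In particular, a losing device may change the other devices' assignments.
- **Challenge 3: Guarantees in expectation.** Once the coins are fixed, the mechanism may perform arbitrarily badly on some bids, including those that a reduction constructs.

Our main result is that, unless NP = RP, no universally truthful mechanism for the single-slot problem has expected ratio $2^{\mathrm{poly}(I)}$ in worst-case polynomial time. The same holds if the time is polynomial in the input length and $\log(1/\gamma)$ with probability $1-\gamma$. We use the accuracy and battery constraints to leave exactly three feasible iteration counts. Truthfulness then forces the prices offered to one device to encode an optimal knapsack cover, precisely enough to solve PARTITION.

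The bound is multiplicative and treats the slot's energy allowance as a hard constraint. Its instances have exponentially large data volumes, costs and iteration counts, written in binary. It does not exclude truthfulness in expectation or sublinear additive regret.

Section II reviews earlier work and Section III gives the model. Section IV presents the lower bound. Section V shows that two of its hypotheses are necessary, and Section VI concludes. Proofs are in the Appendix.

## II. Related Work

**Lower Bounds for Efficient Mechanisms:** Nisan and Ronen [3] showed that suboptimal VCG-based mechanisms for cost minimization, including weighted ones, have unbounded ratio. Papadimitriou et al. [4] separated deterministic truthful mechanisms from algorithms for public projects. Dobzinski and Vondrák [5] obtained polynomial gaps for randomized auctions with succinct submodular valuations. Closest to us are two results on variants of multi-unit auctions that have a fully polynomial-time approximation scheme (FPTAS). Dobzinski [6] proved an unbounded gap for deterministic mechanisms, in a setting where universal truthfulness achieves ratio 2. Dobzinski and Dughmi [7] proved a gap of 2 for universally truthful mechanisms.

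**Truthful Approximation Schemes:** Briest et al. [8] gave monotone approximation schemes for single-parameter bidders. Dughmi and Roughgarden [9] used smoothed analysis [10] to make packing FPTASs truthful in expectation. Vöcking [11] used random perturbations to obtain universal truthfulness in multi-unit auctions. Minooei and Swamy [12] designed mechanisms for multidimensional covering problems.

TABLE I: Gaps for problems that have an FPTAS

| Reference | Private input per bidder | Mechanisms covered | Resource | Gap |
|---|---|---|---|---|
| [6] | Exponentially many values | Deterministic | Access to valuations | Unbounded |
| [7] | Exponentially many values | Universally truthful | Communication | 2 |
| This work | Two numbers | Universally truthful | Time as in Definition 2, if NP ≠ RP | $2^{\mathrm{poly}(I)}$ |

Unlike [3], we assume nothing about the form of the mechanism. Compared with [6] and [7], we obtain an exponential gap against randomized mechanisms with only two parameters per bidder. The idea of deriving linearity from three alternatives comes from proofs of Roberts' theorem [2], [13]. Our contribution is a quantitative version that tolerates influential losers and an approximation guarantee that holds only in expectation. Section V adapts known techniques [8]–[11] and serves to delimit the lower bound.

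## III. Model and Problem Formulation

### A. System Modeling

**Devices:** We consider one time slot with $I$ devices. Device $i$ holds $D_i$ samples and has local accuracy $\theta_i$. Selecting it requires at least $\kappa_i=1/(1-\theta_i)$ global iterations. Its energy allowance for the slot supports at most $\bar K_i$ iterations. The server needs $D>0$ samples and incurs cost $\zeta>0$ per winner and iteration. These quantities are public.

**Costs:** Device $i$ incurs $c_i+e_iK$ if it trains for $K$ iterations, and nothing if it is not selected. The pair $(c_i,e_i)\in[0,\varkappa]^2$ is private, and the cap $\varkappa$ is public. All inputs are rational, and $N$ denotes their binary length.

### B. Problem Formulation

An outcome is a winner set $S$ and an iteration count $K$. The social cost problem, which we assume feasible, is

$$\min\ \sum_{i\in S}\big(c_i+(e_i+\zeta)K\big)\quad\text{s.t.}\quad \sum_{i\in S}D_i\ge D,\qquad \kappa_i\le K\le\bar K_i\ \ \forall i\in S. \tag{1}$$

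For $e_i=0$, this is the per-slot problem that defines the regret benchmark of [1]. The *private cost* of an outcome is its social cost without the $\zeta$ terms.

### C. Mechanisms

A mechanism maps bids and an infinite random tape to a feasible outcome and payments. It has *ratio* $\rho$ if its expected social cost is at most $\rho$ times the optimum on every input.

**Definition 1.** *A mechanism is **universally truthful** if, for every fixed tape and all bids of the others, each device maximizes its payment minus its cost by bidding truthfully.*

**Definition 2.** *A mechanism runs in **light-tailed polynomial time** if, for every input and $\gamma\in(0,1)$, it halts within $\mathrm{poly}(N,\log(1/\gamma))$ steps with probability at least $1-\gamma$.*

Definition 2 includes worst-case polynomial time. We use two standard consequences of truthfulness for a fixed tape. Given the other bids, a device's payment depends only on its own assignment. Also, if a device changes its reported cost function from $t$ to $t'$ and the outcome changes from $o$ to $o'$, adding the two incentive constraints gives

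$$t(o)-t(o')\le t'(o)-t'(o'). \tag{2}$$

## IV. Lower Bound on the Social Cost

Fix a polynomial $q$. Suppose that a universally truthful mechanism runs in light-tailed polynomial time and has ratio $\rho=\lceil 2^{q(I+\log D)}\rceil$. We use it to solve PARTITION.

### A. The Hard Instance

The input consists of positive integers $d_1,\dots,d_n$ with sum $2B$, where $n\ge2$. A set $S\subseteq[n]$ is a *cover* if $d(S):=\sum_{i\in S}d_i\ge B$. The input is a *yes-instance* if some set has $d(S)=B$.

Let $(K_0,K_1,K_2)=(2,2\Lambda,2\Lambda^2)$, with $\Lambda$ fixed below. Set $I=n+4$, $D=3B+2$, $\varkappa=\Lambda$ and $\zeta=1/(IK_2)$. Table II lists the devices.

TABLE II: Devices and their bids

| Device | Samples | $[\kappa_i,\bar K_i]$ | Cost at $K_0$ | Cost at $K_1$ | Cost at $K_2$ |
|---|---|---|---|---|---|
| F | $3B+1$ | $[K_0,K_0]$ | $W$ | – | – |
| A | $1$ | $[K_0,K_1]$ | $a-g$ | $a$ | – |
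| Y | $B+1$ | $[K_1,K_2]$ | – | $y$ | $y+\eta$ |
| Item $i$ | $d_i$ | $[K_1,K_2]$ | – | $u_i$ | $u_i+\Delta_i$ |
| Z | $B+1$ | $[K_2,K_2]$ | – | – | $0$ |

Any costs $1\le z\le z'\le\Lambda$ at levels $K$ and $\Lambda K$ come from a legal bid, namely $e=(z'-z)/((\Lambda-1)K)$ and $c=z-eK\ge0$. Counting samples shows that there are exactly three kinds of feasible outcome:

- **Low:** $K=K_0$, with winners F and A.
- **Mid:** $K=K_1$, with winners A, Y and all items.
- **High:** $K=K_2$, with winners Y, Z and a cover.

**Parameters:** Let $R=2^{n+5}\rho$, $\lambda(C,j)=R(1+j+n(C+1))$ and $\upsilon(\alpha)=R(\alpha+3n+5)$. Define, in order,

$$a_1=\lambda(2,1)+2,\quad b=\upsilon(a_1),\quad a_2=\lambda(2,b+2)+1,\quad G=\upsilon(a_2),$$
$$X=12bBG,\quad a_3=\lambda(X+2,1)+1,\quad W=\upsilon(a_3),\quad \Gamma=4R(W+3),$$
$$h=\Gamma^{-C_0},\quad N_*=(2\Gamma/h)^{2n+4},\quad V=8\Gamma N_*,\quad \Lambda=3V.$$

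Here $C_0$ is a sufficiently large absolute integer constant. All these numbers have polynomial length.

**States:** A *state* $\sigma$ lists the bids of A and the items. Its entries are multiples of $h$ with

$$g,u_i\in(1,3),\qquad a\in(4,a_3+1),\qquad \Delta_i\in(0,X+2)\cup\{V,V+h\}.$$

Item $i$ is *expelled* if $\Delta_i\ge V$. Device Y bids rationals $y\in[1,\Gamma)$ and $\eta\in[0,\Gamma)$. A *grid profile* is a state together with a bid of Y in multiples of $h$. There are at most $N_*$ grid profiles.

For $x\in[0,X]^n$ with entries in $2h\mathbb Z$, let $\sigma(a,x)$ be the state with $g=u_i=2$ and $\Delta_i=1+x_i$.

### B. The Reduction Algorithm

The analysis concerns yes-instances. Fix a partition, and let $S_i$ be the part that contains $i$. Then $S_i$ is a minimal cover. Let $x^i$ equal $0$ on $S_i\setminus\{i\}$ and $G$ elsewhere.

A tape is *good* if the following hold.

1. At each test profile listed in Appendix A, the private cost is at most $R$ times its minimum.
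2. No expelled item wins at any grid profile.
3. At every grid profile, the mechanism meets its time bound for $\gamma=1/(8N_*)$.

**Lemma 1.** *A tape is good with probability at least $1/2$. For a good tape, every state has numbers $p\in[3,\Gamma/4]$ and $J\in[0,\Gamma/4]$ such that, for every bid of Y, the outcome maximizes*

$$\text{Low: }0,\qquad \text{Mid: }p-y,\qquad \text{High: }p+J-y-\eta. \tag{3}$$

*Writing $J(a,x)$ for $J$ at $\sigma(a,x)$, we also have:*

- *(i) $J\le b$ whenever $a=a_1$;*
- *(ii) $J\ge1$ whenever $a>a_1-1$ and the items with $\Delta_i<2$ form a cover;*
- *(iii) $J(a_2,0)\ge b+2$, $J(a_2,x^i)=0$ for all $i$, and $J(a_3,x)\ge1$ for all $x$.*

*Proof.* See Appendix A. □

By (3), binary search over grid profiles finds $p$ (using $\eta=\Gamma/2$) and $J$ (using $y=1$) to within $h$.

Write $u_0=g$. For $k=0,\dots,n$, modify $\sigma(a_1,0)$ in coordinate $u_k$ only, and let $w_k$ be the value of $p$ at $u_k=3/2$ minus its value at $u_k=5/2$. Algorithm 1 measures these weights and chooses bids that cancel them.

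> **Algorithm 1: Reduction from PARTITION**
> 1. Draw one tape and use it in every call.
> 2. For each item, compute $\hat w_i$ with $|\hat w_i-w_i|\le2h$.
> 3. Let $x_i$ be $3bd_i/\hat w_i$, rounded down to a multiple of $2h$.
> 4. For a cover $U$, let $x^U$ equal $x$ on $U$ and $X$ elsewhere. Let $\hat m(U)$ be the integer nearest to the measured value of $(J(a_3,0)-J(a_3,x^U))/(3b)$.
> 5. Set $U=[n]$. For $i=1,\dots,n$, delete $i$ if $U\setminus\{i\}$ is a cover and $\hat m(U\setminus\{i\})=B$.
> 6. Accept if and only if $d(U)=B$. Reject earlier if a call exceeds its time bound or a query is not a well-defined grid profile.

### C. Hardness Analysis

Let $\mu(x)=\min\{\sum_{i\in S}w_ix_i: S\text{ is a cover}\}$. The next theorem says that Y's prices reveal $\mu(x)$ with an additive error that does not grow with $x$.

**Theorem 1.** *For a yes-instance, a good tape and $a\in\{a_2,a_3\}$, every state $\sigma(a,x)$ satisfies*

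$$J(a,0)-J(a,x)\le\mu(x)+b+1.$$

*If $J(a,x)>0$, then also $J(a,0)-J(a,x)\ge\mu(x)-b-1$.*

*Proof.* See Appendix B. □

**Theorem 2.** *Let $q$ be any polynomial. Unless NP = RP, no universally truthful mechanism for (1) runs in light-tailed polynomial time and has ratio $2^{q(I+\log D)}$. For deterministic mechanisms, the same holds unless P = NP.*

*Proof.* See Appendix C. □

The proof needs neither individual rationality nor an algorithm for the payments. The exponential iteration counts serve only to realize Table II by linear costs. If devices may bid arbitrary nondecreasing costs, the same proof works with $(K_0,K_1,K_2)=(2,3,4)$.

## V. Mechanisms Outside the Lower Bound

Theorem 2 fails if a device has one private parameter instead of two.

**Proposition 1.** *If the $e_i$ are public, then for every rational $\epsilon\in(0,1]$ there is a deterministic, truthful and individually rational mechanism with ratio $1+\epsilon$ and worst-case time $\mathrm{poly}(N,1/\epsilon)$.*

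*Proof.* See Appendix D. □

Its allocation rule is an FPTAS for (1). Theorem 2 also fails without the tail condition.

**Proposition 2.** *With both costs private, for every rational $\epsilon\in(0,1]$ there is a universally truthful and individually rational mechanism with ratio $1+\epsilon$ and expected time $\mathrm{poly}(N,1/\epsilon)$.*

*Proof.* See Appendix E. □

An ordinary algorithm with polynomial expected time can be given light tails by restarting it. By Theorem 2 and Proposition 2, no such conversion preserves universal truthfulness unless NP = RP, even at an exponential loss in the ratio.

## VI. Conclusion

For the per-slot problem behind FLORA, one private cost permits a deterministic truthful FPTAS. With a second private cost, universal truthfulness in light-tailed polynomial time permits no ratio $2^{\mathrm{poly}(I)}$ unless NP = RP. We leave open whether truthfulness in expectation allows a good ratio in worst-case polynomial time, and what is possible for linear costs with polynomially bounded iteration counts.

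## Appendix

### A. Proof of Lemma 1

The test profiles are as follows.

- **T1.** For $\alpha\in\{a_1,a_3\}$: $g=u_i=3$, $a=\alpha+1$, $\Delta_i=0$, $y=4$, $\eta=\upsilon(\alpha)$.
- **T2.** $g=u_i=1$, $a=4$, $\Delta_i=2V$, $y=\Gamma/4$, $\eta=\Gamma$.
- **T3.** $g=u_i=1$, $a=\lambda(C,j)$, $y=1$, $\eta=j$, with $\Delta_i=C$ on $S$ and $2V$ elsewhere. Here $(C,j,S)$ is $(2,1,S)$ for any cover $S$, or $(2,b+2,[n])$, or $(X+2,1,[n])$.
- **T4.** For each item $i$: the state $\sigma(a_2,x^i)$ with $y=1$, $\eta=0$.

*Probability.* Every outcome has private cost at least 1 and server cost at most 1. Hence the expected private cost is at most $2\rho$ times its minimum. There are at most $2^n+n+5\le2^{n+2}$ tests, so by Markov's inequality condition 1 fails with probability at most $2^{n+2}\cdot2\rho/R=1/4$.

At a grid profile, Low has private cost at most $2W$. An expelled item therefore wins with probability at most $4\rho W/V\le1/(8N_*)$. So conditions 2 and 3 each fail with probability at most $1/8$. We discard the null set of tapes on which some rational input does not halt.

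*Outcomes of the tests.* Condition 1 has the following consequences.

- In T1, Mid costs $\upsilon(\alpha)/R$ and every other outcome costs more than $\upsilon(\alpha)$. The outcome is Mid.
- In T2, Mid costs more than $R$ times Low. The outcome is not Mid.
- In T3, Mid costs more than $R$ times High with cover $S$. The outcome is not Mid.
- In T4, every cover costs more than $G$ and Mid costs at most $G/R$. The outcome is not High.

By (2), the outcome Mid persists under each of these strict changes: A lowers both $g$ and $a$; Y lowers $y$ and raises $\eta$; an item lowers $u_i$ and raises $\Delta_i$. We apply these changes one device at a time to compare a state with a test.

*Thresholds.* Fix a state. By T1, the outcome is Mid when $y<4$ and $\eta>W$. So Y's payment for High, if High occurs at all, exceeds its payment for Mid by at most $W$. In particular, High never occurs when $\eta>W$. By T2, the outcome is then Low when $y>\Gamma/4$ and $W<\eta<\Gamma$.

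Let $p$ be Y's payment for Mid minus that for Low. Let $J$ be its payment for High minus that for Mid, or $0$ if High never occurs. Truthfulness gives (3), with $3\le p\le\Gamma/4$ and $0\le J\le W$.

Test T1 with $\alpha=a_1$ gives (i). For a triple in T3, take a state with $a>\lambda(C,j)$ and $\Delta_i<C$ on $S$. Its outcome is not Mid when $y=2$ and $\eta<j$. Since $p>2$, (3) gives $J\ge j$. This proves (ii) and both inequalities in (iii). Finally, $J>0$ would force High in T4, so $J(a_2,x^i)=0$. □

### B. Proof of Theorem 1

Fix a good tape. We write $\alpha\lesssim\beta$ if $\alpha\le\beta+\Gamma^kh$ for an absolute constant $k$ that does not depend on $C_0$. We write $\alpha\approx\beta$ if this holds in both directions. Every argument below chains $\Gamma^{O(1)}$ such relations, with coefficients of size $\Gamma^{O(1)}$. Thus a single absolute $C_0$ makes all final errors at most 1.

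Call item $i$ *pinned* if the other unexpelled items do not form a cover. By condition 2, a pinned item wins in every High outcome at a grid profile.

**Lemma 2.** *Let two states, one of them primed, differ in one device's bid. If the device is A, then:*

- *(a1) $g<g'$ implies $p'\le p$;*
- *(a2) $a>a'$ implies $J'\le J$;*
- *(a3) $a-g>a'-g'$ and $J'>0$ imply $p'+J'\le p+J$.*

*If it is an item, then:*

- *(b1) $u<u'$ implies $p'\le p$;*
- *(b2) $u>u'$ and $\Delta<\Delta'$ imply $J'\le J$;*
- *(b3) if the item is pinned, $\Delta<\Delta'$ implies $J'\le J+h$;*
- *(b4) if the item is pinned, $u+\Delta<u'+\Delta'$ and $J'>0$ imply $p'+J'\le p+J+h$.*

*Proof.* If $p'>p$, take $y\in(p,p')$ and $\eta=\Gamma/2$. The outcome changes from Low to Mid. By (2), $g'\le g$ for A and $u'\le u$ for an item. This proves (a1) and (b1).

If $J'>J$, take $y=1$ and $\eta\in(J,J')$. The outcome changes from Mid to High. For A, (2) gives $a\le a'$. For an item, it gives $\Delta'\le\Delta$ if the item wins in High, and $u\le u'$ otherwise. This proves (a2) and (b2). If $J'>J+h$, we can take $\eta$ on the grid, where a pinned item wins. This proves (b3).

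If $p'+J'>p+J$ and $J'>0$, take $\eta=0$ and $y$ between the two sums. The outcome changes from Low to High. By (2), $a-g\le a'-g'$ for A and $u'+\Delta'\le u+\Delta$ for a winning item. If the sums differ by more than $h$, we can take $y$ on the grid. This proves (a3) and (b4). □

The next lemma is a Hyers–Ulam type stability statement for the three thresholds $p$, $J$ and $p+J$.

**Lemma 3.** *Let $\varphi,\psi$ map the points of $(h\mathbb Z)^2$ in a rectangle with side lengths in $[1,\Gamma]$ to $[0,\Gamma]$. Suppose that any two points $(s,t)$ and $(s',t')$ satisfy*

$$s<s'\Rightarrow\varphi\le\varphi'+h,\qquad t<t'\Rightarrow\psi\le\psi'+h,$$
$$s+t<s'+t'\Rightarrow\varphi+\psi\le\varphi'+\psi'+h.$$

*Then there is $w$ with $|w|\le4\Gamma$ such that $\varphi-ws$ and $\psi-wt$ are constant up to $O(\Gamma^2h)$ at distance at least $1/8$ from the boundary.*

*Proof.* Fix a point $(s_0,t_0)$, and put $\varphi_0(s)=\varphi(s,t_0)$ and $\psi_0(t)=\psi(s_0,t)$. We use only arguments at least $2h$ from the boundary. If $s+t+5h\le s'+t'$, then passing through $(s+h,t+h)$ and $(s'-h,t'-h)$ gives

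$$\varphi_0(s)+\psi_0(t)\le\varphi_0(s')+\psi_0(t')+5h.$$

So an increment of either function over length $\ell$ is at most $5h$ plus any increment of the other over length $\ell+5h$.

Each side contains $\Omega(1/h)$ consecutive intervals of length $6h$, and one of them has increment $O(\Gamma h)$. Hence both functions change by $O(\Gamma h)$ in absolute value over every step $h$. It follows that all their increments over a common length $\ell\le1/4$ agree up to $O(\Gamma h)$.

Let $f(\ell)$ be one such increment, $w=4f(1/4)$ and $\tilde f(\ell)=f(\ell)-w\ell$. Then $\tilde f(1/4)=0$, and $\tilde f$ is additive up to $O(\Gamma h)$. Let $\ell$ maximize $|\tilde f|$. One of $\ell$ and $1/4-\ell$ is at most $1/8$, and $|\tilde f|$ there is within $O(\Gamma h)$ of the maximum. Doubling this argument shows that the maximum is $O(\Gamma h)$.

Adding $O(\Gamma)$ increments proves the claim for $\varphi_0$ and $\psi_0$. Finally, $\varphi_0(s-h)-h\le\varphi(s,t)\le\varphi_0(s+h)+h$, and likewise for $\psi$. □

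By Lemma 1(ii) and Lemma 2, Lemma 3 applies to $(\varphi,\psi)=(p,J)$ in two situations.

- **(A)** Fix item bids with $\Delta_i=1$ on a cover. Vary $(s,t)=(-g,a)$ over $g\in(1,3)$ and $a\in(a_1-1,a_3+1)$.
- **(B)** Fix all bids except item $i$'s, with $a=a_1$, $\Delta_j=1$ on $S_i\setminus\{i\}$ and $\Delta_j=V$ outside $S_i$. Then $i$ is pinned. Vary $(s,t)=(-u_i,-\Delta_i)$ over $u_i\in(1,3)$ and $\Delta_i\in(0,2)$.

**Lemma 4.** *We have $0\le w_k\le\Gamma$. Let $p^\circ$ be the value of $p$ at $\sigma(a_1,0)$. Every state with $u_k\in[3/2,5/2]$ and $|u_j-2|\le2h$ for all $j\in\{0,\dots,n\}\setminus\{k\}$ satisfies*

$$p\approx p^\circ-w_k(u_k-2).$$

*Proof.* The bounds on $w_k$ follow from (a1), (b1) and the range of $p$.

Call a state with $a=a_1$ *$0$-special* if all $\Delta_j=1$, and *$i$-special* if $\Delta_j=1$ on $S_i$ and $\Delta_j=V$ elsewhere. By (A) and (B), when only $u_k\in[5/4,11/4]$ varies in a $k$-special state, $p$ is affine up to $O(\Gamma^2h)$, with slope at most $4\Gamma$ in absolute value.

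Let two states have vectors $u,u'\in[3/2,5/2]^{n+1}$ with $\|u-u'\|_\infty\le2h$. We claim that $p\approx p'$. Start from the first state and do the following for $k=0,\dots,n$.

1. Move to the $k$-special state in which every coordinate of $u$ is smaller by $h$. By (a1) and (b1), $p$ does not decrease.
2. Raise $u_k$ by $(n+4)h$. This changes $p$ by $O(\Gamma^2h)$.

At the end every coordinate has risen by $3h$, so it exceeds the corresponding coordinate of $u'$. By (a1) and (b1), the final value of $p$ is at most $p'$. Thus $p\lesssim p'$, and symmetry proves the claim.

Now compare the given state with the $k$-special state that has the same $u_k$ and all other coordinates equal to 2. This shows that $p$ is approximately one fixed affine function of $u_k$. Evaluating at $u_k=3/2,2,5/2$ identifies its coefficients. □

An *anchor* is a state with $g=2$ and all $|u_j-2|\le2h$ in which the items with $\Delta_j=1$ form a cover.

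**Lemma 5.** *Every anchor with $a\in\{a_2,a_3\}$ satisfies $|J-J(a,0)|\lesssim b$.*

*Proof.* Apply (A) to its item bids. By Lemma 4, the resulting slope satisfies $w\approx w_0$. Hence $J\approx J_1+w_0(a-a_1)$, where $J_1$ is the value of $J$ after replacing $a$ by $a_1$. Lemma 1(i) gives $J_1\in[0,b]$. The same formula holds for the anchor $\sigma(a,0)$. □

The second part of the next lemma handles items that may lose.

**Lemma 6.** *Fix all bids in a state except item $i$'s, with $g=2$ and $|u_j-2|\le2h$ for $j\ne i$. Write $J[u,\Delta]$ for $J$ as a function of item $i$'s bid. Let $x\in[0,X]\cap2h\mathbb Z$.*

- *(i) If $i$ is pinned, then $J[2,1+x]\gtrsim J[2,1]-w_ix$.*
- *(ii) If $J[2,1+x]>J[2+2h,V]$, then $J[2,1]\ge J[2,1+x]$ and $J[2,1]\gtrsim J[2,1+x]+w_ix$.*

*Proof.* Split $x$ into $O(\Gamma)$ steps $\ell\in[2h,1/4]$, each a multiple of $2h$.

(i) It suffices to prove $J[2,\Delta+\ell]\gtrsim J[2,\Delta]-w_i\ell$. This is immediate if $J[2,\Delta]=0$. Otherwise, consider the bid $(2-\ell-2h,\Delta+\ell+h)$, whose sum is below $2+\Delta$. By (b4) and Lemma 4,

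$$J[2-\ell-2h,\Delta+\ell+h]\gtrsim J[2,\Delta]-w_i\ell.$$

By (b3), the left side is at most $J[2,\Delta+\ell]+h$.

(ii) Put $J^*=J[2+2h,V]$. Suppose that $u\in[3/2,2]$ and $J=J[u,\Delta]>J^*$. We claim that every bid $(u',\Delta')$ with $\Delta'<\Delta$ and $u'+\Delta'<u+\Delta$ satisfies

$$J'\ge J\qquad\text{and}\qquad p'+J'\gtrsim p+J. \tag{4}$$

Let $p''$ and $J''$ belong to the bid $(u+h,V+h)$. Then $p''\le p$ by (b1), $J''\le J^*$ by (b2), and $p''\approx p$ by Lemma 4.

Take $y\in[1,p'')$ and $\eta\in(J^*,J)$. By (3), the outcome is High at $(u,\Delta)$ and Mid at $(u+h,V+h)$. If item $i$ lost at $(u,\Delta)$, then (2) would give $u+h\le u$. So it wins there.

At $(u',\Delta')$, its cost of winning in High has fallen strictly, relative to both Mid and losing. By (2), the outcome is still High. Thus $\eta\le J'$ and $y+\eta\le p'+J'$. Letting $y\uparrow p''$ and $\eta\uparrow J$ proves (4).

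Now apply (4) along the two moves

$$(2,\Delta)\ \to\ (2-\ell+2h,\Delta-h)\ \to\ (2,\Delta-\ell).$$

Neither move decreases $J$, so $J$ stays above $J^*$. By Lemma 4, the second move lowers $p$ by approximately $w_i\ell$. Therefore $J[2,\Delta-\ell]\gtrsim J[2,\Delta]+w_i\ell$. Summing over the steps proves (ii). □

*First inequality of Theorem 1.* Let $S$ be an inclusion-minimal cover attaining $\mu(x)$. Start from the anchor with bids $(2,1)$ on $S$ and $(2-h,V)$ elsewhere. Every item of $S$ is pinned. Raise these items to $(2,1+x_i)$ one at a time. Lemmas 5 and 6(i) give

$$J\gtrsim J(a,0)-b-\mu(x).$$

Then change each remaining bid to $(2,1+x_j)$. By (b2), this does not decrease $J$, and the result is $\sigma(a,x)$.

*Second inequality.* Start from $\sigma(a,x)$ and process each item once. If changing its bid to $(2+2h,V)$ does not decrease $J$, do so. Otherwise change it to $(2,1)$ and apply Lemma 6(ii). Let $S$ be the set of items of the second kind.

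The value of $J$ never decreases, so it is positive in the final state. The outcome at $(y,\eta)=(1,0)$ is therefore High, and condition 2 shows that $S$ is a cover. Hence the final state is an anchor. By Lemmas 6(ii) and 5,

$$J(a,x)+\mu(x)\le J(a,x)+\sum_{i\in S}w_ix_i\lesssim J_{\rm final}\lesssim J(a,0)+b.\qquad\square$$

### C. Proof of Theorem 2

Algorithm 1 makes polynomially many calls on inputs of polynomial length. Each call is stopped after polynomial time, since $\log N_*$ is polynomial. The algorithm accepts only after finding a partition, so it rejects every no-instance.

Consider a yes-instance and a good tape. Since $\mu(x^i)\le w_iG$, Lemma 1(iii) and Theorem 1 give

$$b+2\le J(a_2,0)-J(a_2,x^i)\le w_iG+b+1.$$

Thus $w_i\ge1/G$. It follows that $0\le x_i\le6bBG\le X$ and $w_ix_i\approx3bd_i$. For large $C_0$, we have $\sum_i|w_ix_i-3bd_i|\le1$.

For a cover $U$, let $m(U)=\min\{d(S):S\subseteq U\text{ is a cover}\}$. Under $x^U$, an item outside $U$ has weighted cost at least $X/G=12bB$, while all of $U$ has weighted cost at most $6bB+1$. Hence $|\mu(x^U)-3b\,m(U)|\le1$. Since $J(a_3,x^U)>0$ by Lemma 1(iii), Theorem 1 gives

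$$\big|J(a_3,0)-J(a_3,x^U)-3b\,m(U)\big|\le b+2.$$

Measurement adds at most $2h$, and $b+2+2h<3b/2$. So $\hat m(U)=m(U)$.

Throughout step 5, the set $U$ therefore contains a set of sum $B$. Let $S$ be such a set at the end. Any $i\in U\setminus S$ would have been deleted in its turn, so $U=S$ and the algorithm accepts.

A tape is good with probability at least $1/2$. Thus the NP-complete problem PARTITION [14] is in RP. For a deterministic mechanism the reduction is deterministic, which gives P = NP. □

### D. Proof of Proposition 1

We follow the monotone rounding method of [8]. Put $t_i(K)=c_i+(e_i+\zeta)K$. Some optimum has $K\in\{\kappa_1,\dots,\kappa_I\}$, so we consider only these values. Let $m=\lceil I+2I/\epsilon\rceil$ and $\nu_s=2^s\zeta/m$ for integers $s\ge0$.

A *candidate* is a triple $(s,K,S)$ with $(S,K)$ feasible and rounded cost $\sum_{i\in S}\lceil t_i(K)/\nu_s\rceil\le m$. Choose the first candidate, ordered by $s$, then by rounded cost, then lexicographically by $(K,S)$. Knapsack dynamic programming finds it in time $\mathrm{poly}(N,1/\epsilon)$.

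Its rounded cost is at most that of an optimum at the same $s$, so its cost is at most $\mathrm{OPT}+I\nu_s$. If $s=0$, then $I\nu_s\le\epsilon\zeta\le\epsilon\,\mathrm{OPT}$. Otherwise there is no candidate at $s-1$, so $\mathrm{OPT}>(m-I)\nu_{s-1}$, and again $I\nu_s\le\epsilon\,\mathrm{OPT}$.

Lowering $c_i$ can only create or improve candidates that contain $i$, and it leaves the others unchanged. The rule is therefore monotone. Paying each winner its critical bid in $[0,\varkappa]$ is truthful and individually rational [15]. This payment is found by binary search over the breakpoints $j\zeta/m-(e_i+\zeta)K$, $j\in\mathbb Z$. □

### E. Proof of Proposition 2

Draw independent weights $\omega_i$ uniformly from $\{1+\epsilon j2^{-I}:0\le j<2^I\}$. Choose an outcome minimizing $\sum_{i\in S}\omega_it_i(K)$, and let $\Phi$ be the minimum. The social cost is at most $(1+\epsilon)\mathrm{OPT}$.

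Let $\Phi_i\ge\Phi$ be the minimum when $i$ bids $(\varkappa,\varkappa)$. Pay $i$ its reported cost plus $(\Phi_i-\Phi)/\omega_i$. Its utility is $(\Phi_i-\Phi')/\omega_i$, where $\Phi'$ is the weighted cost of the chosen outcome under $i$'s true costs. Truthful bidding maximizes this quantity and makes it nonnegative.

It remains to bound the time. Fix a feasible $K\in\{\kappa_1,\dots,\kappa_I\}$, and write $t_i=t_i(K)>0$. Let $\mathrm{gap}_i$ be the absolute difference between the best weighted costs with and without $i$, or $\infty$ if $i$ is indispensable. Given the other weights, a finite gap has the form $|\omega_it_i-\text{const}|$. Hence, for $r\le I$,

$$\Pr[\mathrm{gap}_i\le8t_i2^{-r}]\le16\cdot2^{-r}/\epsilon+2^{-I}=O(2^{-r}/\epsilon).$$

Decide the eligible devices in decreasing order of $\omega_it_i$. For device $i$, round $r$ estimates the best completions with and without $i$ to within $\omega_it_i2^{-r}$. No undecided device costs more than $i$, so dynamic programming does this in time $2^r\mathrm{poly}(N)$. Stop when the estimates differ by more than twice the error, and take the better option. If round $I$ does not stop, use exhaustive search for this $K$.

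Earlier decisions agree with every optimum, so the two completions differ by at least $\mathrm{gap}_i$. Round $r$ therefore fails to stop with probability $O(2^{-r}/\epsilon)$. Summing over rounds, devices, values of $K$ and the $I$ payment computations gives expected time $\mathrm{poly}(N,1/\epsilon)$. □
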